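# APPROXIMATE MULTIPLIERS UNDER SET CONSTRAINTS VIA BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Turinici's multiplier rule for almost minimum points on a closed subset of a Banach space, under finitely many differentiable constraints that are regular with respect to the Clarke tangent cone. Feasible points are produced by a coordinatewise bisection, and multipliers by one use of the Hahn–Banach theorem. The weak\* closedness assumption of the original statement is not needed, and the admissible oscillation of the derivative is doubled.

**0. Introduction.** Consider a closed subset $M$ of a real Banach space $X$, maps $T:X\to R^p$ and $S:X\to R^m$ (with $p,m\ge1$), and a function $F:X\to R$. The problem under study is

$$(P)\qquad \text{minimize } F \text{ over } M_{TS}=\{x\in M;\ Tx=0,\ Sx\ge 0\}.$$

It may have no solution. Under differentiability and regularity assumptions recalled in Section 3, Turinici [10, Theorem 5.1] proved that near each almost minimum point there is another one at which the Lagrange conditions almost hold. This extends a result of Ekeland [5] for $M=X$. The point itself comes from Ekeland's variational principle, and two tasks then remain:

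a) a *nonlinear* one, to find enough feasible points near it;

b) a *linear* one, to turn the resulting inequality into multipliers.

In [10], task a) is done through a maximality principle, a perturbation theory for operators that are surjective on cones, and an implicit function theorem. Task b) is done through polar calculus in the weak\* topology.

Here a) is reduced to summing a geometric series (Section 1), by means of the inequality

$$(0.1)\qquad |\alpha-s\operatorname{sgn}\alpha|\le s\quad\text{whenever }|\alpha|\le 2s\qquad(\operatorname{sgn}0=1).$$

The estimate so obtained applies to all Clarke tangent directions, including those which violate the linearized constraints. Hence no intersection of cones has to be dualized, and b) takes a few lines (Section 2). Section 3 proves the multiplier rule, and Section 4 records the case of exact minima. The only results used without proof are the mean value inequality, the Hahn–Banach theorem and Ekeland's principle, each applied once. Earlier work is discussed after the proofs to which it relates.

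**1. Solvability by bisection.** Fix $v\in M$. The *Clarke tangent cone* [3] to $M$ at $v$ is

$$\text{(1D1)}\qquad K=C(v;M)=\{k\in X;\ s^{-1}\operatorname{dist}(w+sk,M)\to0\ \text{ as } M\ni w\to v,\ s\to0+\}.$$

It contains $0$ and is stable under multiplication by positive numbers. It is also stable under addition: if $h,k\in K$, one passes from $w$ to a point $w'=w+sh+o(s)$ of $M$ and then, since $w'\to v$, to a point $w'+sk+o(s)$ of $M$.

Let $|\cdot|$ be the maximum norm of $R^n$, $n\ge1$. Let $G:X\to R^n$ be Gâteaux differentiable (derivatives being bounded linear operators), and write $A=G'(v)$. When $A(K)=R^n$, put

$$\text{(1D2)}\qquad \gamma=\sup_{|y|\le1}\ \inf\{\|k\|;\ k\in K,\ Ak=y\},\qquad \Delta=\inf_{\rho>0}\ \sup_{\|x-v\|<\rho}\|G'(x)-A\|.$$

Following [10], call $v$ a *$K$-regular* point of $G$ if

(1H1) $\quad A(K)=R^n$ and $\Delta<1/\gamma$.

In this case, fix $a>\Delta$ and $b>\gamma$ with $ab<1$. The mean value inequality, applied to $G-A$, gives an open ball $U$ centered at $v$ such that

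$$(1.1)\qquad |G(w')-G(w)-A(w'-w)|\le a\|w'-w\|,\qquad w,w'\in U.$$

In particular, $G$ is Lipschitz on $U$.

**Theorem 1.1.** *Under* (1H1), *there are $\kappa,\rho>0$ with the following property. If $x\in M$ and $y\in R^n$ satisfy $\|x-v\|+\kappa|y-G(x)|\le\rho$, then some $z\in M$ satisfies*

$$G(z)=y,\qquad \|z-x\|\le\kappa|y-G(x)|.$$

**Proof.** Fix $\theta$ with $ab<\theta<1$, and put $\kappa=b/(1-\theta)$. For each sign vector $\sigma\in\{-1,1\}^n$, choose $k_\sigma\in K$ with $Ak_\sigma=\sigma$ and $\|k_\sigma\|<b$. Every $k$ close enough to $k_\sigma$ satisfies $\|k\|\le b$ and $|Ak-\sigma|\le\theta-ab$. By (1D1), such a $k$ can be found with $w'=w+sk\in M$, as soon as $w\in M$ is near $v$ and $s>0$ is small.

There are finitely many $\sigma$. So, by (1.1), there is $\rho>0$ such that the closed ball of radius $\rho$ about $v$ lies in $U$ and

$$(1.2)\qquad\begin{cases}\text{for all }\sigma,\text{ all } w\in M\text{ and all } s>0\text{ with }\|w-v\|+bs\le\rho,\text{ there is }w'\in M\\ \text{with }\|w'-w\|\le bs\ \text{ and }\ |G(w')-G(w)-s\sigma|\le\theta s.\end{cases}$$

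Let $x,y$ be as in the statement; we may assume $G(x)\ne y$. Define

$$s_j=\frac12\Big(\frac{1+\theta}{2}\Big)^j|y-G(x)|,\qquad\text{so that}\qquad \sum_{j\ge0}bs_j=\kappa|y-G(x)|.$$

Starting from $x_0=x$, we construct points $x_j\in M$ with

$$(1.3)\qquad |y-G(x_j)|\le 2s_j,\qquad \|x_{j+1}-x_j\|\le bs_j.$$

Suppose $x_0,\dots,x_j$ have been found. Then $\|x_j-v\|+bs_j\le\|x-v\|+\sum_{i\le j}bs_i\le\rho$. Let $\sigma$ be the vector of signs of the coordinates of $y-G(x_j)$, and let $x_{j+1}$ be given by (1.2) for $w=x_j$, $s=s_j$. Using (0.1) in each coordinate, we get

$$|y-G(x_{j+1})|\le|y-G(x_j)-s_j\sigma|+\theta s_j\le(1+\theta)s_j=2s_{j+1},$$

which completes the induction.

By (1.3), $(x_j)$ converges to some $z\in M$ with $\|z-x\|\le\kappa|y-G(x)|$. Since $\|z-v\|\le\rho$, the map $G$ is continuous at $z$, and so $G(z)=y$. **q.e.d.**

The maximum norm is the one adopted in [10], but the theorem holds for any norm on $R^n$. For such a norm, take $0<\eta<1-\theta$ and let $\sigma$ range over a finite $\eta$-net of the unit ball. Put $\kappa=b/(1-\theta-\eta)$ and $s_j=(\theta+\eta)^j|y-G(x)|$. Choosing $\sigma$ within $\eta$ of $(y-G(x_j))/s_j$ preserves the bound $|y-G(x_j)|\le s_j$, and the rest is unchanged.

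Theorem 1.1 is a metric regularity statement of a known kind; our concern is the economy of its proof. The closest result is the inverse function theorem of Aubin and Frankowska [1] for smooth maps on closed sets, which rests on Ekeland's principle and a compactness argument. The standard tool for passing to maps that satisfy only (1.1) is a further result, Milyutin's perturbation theorem (see [8, Theorem 4.2]). Bivas, Krastanov and Ribarska [2] obtain related estimates for general pairs of closed sets without variational principles, using transfinite induction instead.

None of these devices is needed above, because (1.2) permits steps proportional to the initial residual, with all lengths fixed in advance. The scheme is a variant of the Lyusternik–Graves iteration [6]. Finite families of Clarke directions already occur in the proof of [10, Theorem 3.2]. Sign corrections whose lengths decay with a ratio above $1/2$, so that errors are absorbed, are familiar from the $\beta$-encoders of Daubechies, DeVore, Güntürk and Vaishampayan [4].

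**2. A penalized Farkas lemma.** In this section $K\subseteq X$ and $D\subseteq R^n$ are arbitrary convex cones containing the origin, and $A:X\to R^n$ is bounded and linear. The dual cones are

$$\text{(2D1)}\qquad K^0=\{x^*\in X^*;\ x^*\ge0\text{ on }K\},\qquad D^0=\{\mu\in (R^n)^*;\ \mu\ge0\text{ on }D\}.$$

**Proposition 2.1.** *Let $f\in X^*$ and $\delta,L\ge0$ satisfy*

(2H1) $\quad f(h)+\delta\|h\|+L|d-Ah|\ge0\quad$ *for all $h\in K$, $d\in D$.*

*Then $\|f-v^*-\mu\circ A\|\le\delta$ for some $v^*\in K^0$ and $\mu\in D^0$.*

**Proof.** The sublinear function $q(x,y)=f(x)+\delta\|x\|+L|y|$ on $X\times R^n$ is nonnegative on the convex cone $\Gamma=\{(h,d-Ah);\ h\in K,\ d\in D\}$. Hence $q_0(\zeta)=\inf_{c\in\Gamma}q(\zeta+c)$ satisfies $-q(-\zeta)\le q_0(\zeta)\le q(\zeta)$, and is a finite sublinear function. The Hahn–Banach theorem gives a linear functional $\ell\le q_0$; write $\ell(x,y)=g(x)+\mu(y)$.

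From $\ell(x,0)\le q(x,0)$ we get $g\in X^*$ and $\|f-g\|\le\delta$. For $c\in\Gamma$ we have $\ell(-c)\le q_0(-c)\le q(0)=0$, that is,

$$g(h)+\mu(d-Ah)\ge0,\qquad h\in K,\ d\in D.$$

Taking $h=0$ gives $\mu\in D^0$. Taking $d=0$ gives $v^*:=g-\mu\circ A\in K^0$. **q.e.d.**

This is the classical sandwich argument, and the proposition is in substance a case of the Mazur–Orlicz theorem [9]. It takes the place of [10, Section 4]. The penalty term in (2H1) is the reason that no closure appears in the conclusion.

**3. Main result (almost minima).** We return to $(P)$, with $X$ a Banach space and $M$ closed. Assume

(3H1) $\quad T$ and $S$ are continuous and Gâteaux differentiable on $X$;

(3H2) $\quad F$ is lower semicontinuous, and bounded below on $M_{TS}$.

For $v\in M_{TS}$, collect the active constraints into one map:

$$\text{(3D1)}\qquad I(v)=\{i;\ S_i(v)=0\},\qquad G_v=\big(T,(S_i)_{i\in I(v)}\big):X\to R^p\times R^{I(v)}.$$

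The constraint qualification is

(3H3) $\quad$ each $v\in M_{TS}$ is a $C(v;M)$-regular point of $G_v$, in the sense of (1H1).

As in [10], let $\mathcal F'(v)$ be the set of *upper Fréchet differentials* of $F$ at $v$. These are the $f\in X^*$ for which

$$\text{(3D2)}\qquad F(v+h)-F(v)\le f(h)+o(\|h\|)\quad\text{as }h\to0.$$

Finally, put $M_{TS}(\varepsilon)=\{x\in M_{TS};\ F(x)\le\inf F(M_{TS})+\varepsilon\}$.

**Theorem 3.1.** *Assume* (3H1)–(3H3), *and let $\varepsilon>0$, $u\in M_{TS}(\varepsilon)$. Then there is $v\in M_{TS}(\varepsilon)$ with*

$$(3.1)\qquad \|u-v\|\le\varepsilon^{1/2},\qquad F(v)\le F(u),$$

*such that for each $f\in\mathcal F'(v)$ there are $v^*\in C(v;M)^0$, $\lambda\in R^p$ and $\xi\in R^m$ satisfying*

$$(3.2)\qquad \xi_i\ge0,\qquad \xi_iS_i(v)=0,\qquad 1\le i\le m,$$

$$(3.3)\qquad \Big\|f-v^*-\sum_{j=1}^p\lambda_jT_j'(v)-\sum_{i=1}^m\xi_iS_i'(v)\Big\|\le\varepsilon^{1/2}.$$

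**Proof.** Put $\delta=\varepsilon^{1/2}$. The set $M_{TS}$ is closed, hence complete. On it, $F$ is lower semicontinuous and bounded below, and $F(u)$ is within $\varepsilon$ of the infimum. In exactly this situation, Ekeland's principle [5, Theorem 1.1] gives $v\in M_{TS}$ satisfying (3.1) and

$$(3.4)\qquad F(z)-F(v)+\delta\|z-v\|\ge0,\qquad z\in M_{TS}.$$

By (3.1), $v\in M_{TS}(\varepsilon)$. Fix $f\in\mathcal F'(v)$ and write

$$G=G_v,\qquad A=G'(v),\qquad K=C(v;M),\qquad D=\{0\}\times R_+^{I(v)}.$$

Let $\kappa$ be given by Theorem 1.1. We verify (2H1) with $L=\kappa(\|f\|+\delta)$.

Take $h\in K$ and $d\in D$. By (1D1), there are points $x_t=v+th+o(t)$ in $M$, as $t\to0+$. Since $G$ is Lipschitz near $v$ and $G(v)=0$,

$$G(x_t)=G(v+th)+o(t)=tAh+o(t).$$

For small $t$, Theorem 1.1 therefore applies to $x=x_t$, $y=td$. It gives $z_t\in M$ with

$$(3.5)\qquad G(z_t)=td,\qquad \|z_t-v-th\|\le\kappa t|d-Ah|+o(t).$$

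As $td\in D$, the point $z_t$ satisfies the equations and the active inequalities. As $z_t-v=O(t)$, it satisfies the inactive ones for small $t$, by continuity of $S$. Thus $z_t\in M_{TS}$.

The function $f+\delta\|\cdot\|$ is Lipschitz with constant $\|f\|+\delta$. So (3.4), (3D2) and (3.5) yield

$$0\le f(z_t-v)+\delta\|z_t-v\|+o(t)\le t\big(f(h)+\delta\|h\|+L|d-Ah|\big)+o(t).$$

Dividing by $t$ and letting $t\to0+$ proves (2H1).

Proposition 2.1 now supplies $v^*\in K^0$ and $\mu=(\lambda,(\xi_i)_{i\in I(v)})$ in $D^0=R^p\times R_+^{I(v)}$. Setting $\xi_i=0$ for $i\notin I(v)$, we obtain (3.2) and (3.3). **q.e.d.**

Theorem 3.1 contains the whole of [10, Theorem 5.1]. That theorem assumes (3H1) and (3H2), with $S$ moreover Fréchet differentiable and $\mathcal F'$ everywhere nonempty. It also assumes (3H3) in the stronger form $\Delta<1/(2\gamma)$, for every subfamily of the active inequalities. Its conclusions are (3.1) and the inclusion

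$$\mathcal F'(v)\subseteq w^*\mathrm{cl}\Big(C(v;M)^0+\mathrm{lin}\{T_j'(v);\,1\le j\le p\}+\mathrm{cone}\{S_i'(v);\,i\in I(v)\}\Big)+\varepsilon^{1/2}X^*_{(1)},$$

where $X^*_{(1)}$ is the closed unit ball of $X^*$. It also gives (3.2) and (3.3) when the sum in parentheses is weak\* closed. We have obtained (3.2) and (3.3) without that proviso, and they imply the inclusion even with the closure omitted.

The passage from a distance estimate to a penalized inequality is the exact penalty idea of Clarke [3, Section 2.4] and Ioffe [7]. Since $F$ need not be Lipschitz, it is applied here to the first order majorant $f+\delta\|\cdot\|$.

**4. Exact minima.** The same argument covers solutions of $(P)$, when they exist.

**Theorem 4.1.** *Assume* (3H1). *Let $v$ minimize $F$ over $M_{TS}$ and be a $C(v;M)$-regular point of $G_v$. Then each $f\in\mathcal F'(v)$ can be written as*

$$f=v^*+\sum_{j=1}^p\lambda_jT_j'(v)+\sum_{i=1}^m\xi_iS_i'(v),$$

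*with $v^*\in C(v;M)^0$, $\lambda\in R^p$, and $\xi\in R^m$ satisfying* (3.2).

**Proof.** Inequality (3.4) holds with $\delta=0$. The derivation of the multipliers from (3.4) used only (3H1) and regularity at $v$, and is valid for every $\delta\ge0$. **q.e.d.**

This recovers [10, Theorem 6.2], again without the closedness assumption.
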